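# Sharp Decoupling of Constraint Violations in Gaussian Stochastic MPC with Initial State Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We bound the probability that a stochastic MPC scheme with an interpolated initial state violates its constraints many times along one trajectory. The setting is a linear system with i.i.d. Gaussian disturbances, a fixed stabilizing tube controller, and convex symmetric probabilistic reachable sets. The known guarantees compare the closed-loop error with the predicted error at a single time. We show that this comparison is false for joint tube exits, even if the predicted exits are independent. Nevertheless, for every causal choice of the interpolation variable, the joint exit probability is at most the product of the predicted exit probabilities, each raised to the power $1/q$. Here $q$ is the largest eigenvalue of the normalized covariance of the predicted errors. It is bounded uniformly in time and cannot be reduced if time-varying tubes are allowed. Chernoff bounds and an infinite-horizon violation budget follow without any change to the controller.

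## 1. INTRODUCTION

Stochastic model predictive control (SMPC) improves performance by tolerating occasional constraint violations. The tolerance is usually a chance constraint, which limits the violation probability at each time to some $\varepsilon$. It is tempting to read this as saying that a run of the plant violates the constraint at most a fraction $\varepsilon$ of the time. However, the chance constraint is also met if a fraction $\varepsilon$ of all runs violate it at every step.

Under unbounded disturbances, the dependence between violations is shaped by the initialization of the nominal prediction. With the indirect feedback of Hewing et al. (2020), the nominal state is never reset, and the error is a linear process. Farina et al. (2013) and Hewing and Zeilinger (2018) choose between the measured and the previously predicted state. Schlüter and Allgöwer (2022) and, independently, Köhler and Zeilinger (2022) let the optimizer select any point on the segment between the two. The error is then rescaled at each step by a factor depending on the entire past, and is in general neither Gaussian nor Markov.

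For unimodal disturbances, Schlüter and Allgöwer (2022, Thm. 4) prove that this error is at least as likely as the predicted one to lie in a given convex symmetric set at a given time. Later schemes change the initialization or the feedback policy (Schlüter and Allgöwer, 2023; Knaup and Tsiotras, 2024; Bartos et al., 2025; Fiacchini et al., 2025), and also state their closed-loop guarantees for one time instant. Guarantees on whole trajectories have instead been obtained by dedicated designs. Korda et al. (2014) feed back the past violations under bounded disturbances, while Wang and Gros (2021) and Calafiore (2026) address the event that no violation occurs over a horizon. To our knowledge, it has not been asked whether optimizing the initial state can make violations cluster.

Without resets, Gaussian decoupling inequalities answer this question. Klein et al. (1982) treat stationary processes using the inequality of Brascamp and Lieb (1976). Chen et al. (2015, Thm. 1) give the sharp form: if $(X_1,\dots,X_m)$ is centered Gaussian with covariance $C\preceq\operatorname{diag}(q_iC_{ii})$, then

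$$\mathbb E\prod_i f_i(X_i)\le\prod_i\big(\mathbb E f_i(X_i)^{q_i}\big)^{1/q_i} \tag{1}$$

for all measurable $f_i\ge0$. These results, like the recent variant by Weber (2025), require a jointly Gaussian law.

The central result of this paper extends (1), for even quasi-convex functions, to the error under arbitrary causal interpolation and Gaussian disturbances. The extension holds from every conditioning time if and only if the covariance condition holds from every such time. For a common exponent and output over a horizon, the optimal closed-loop exponent therefore equals the optimal exponent without resets. This is not a consequence of (1), since interpolation can increase joint exit probabilities by an unbounded factor. For the probability of at least $\alpha n$ violations in $n$ steps, with $\alpha>\varepsilon$, the known guarantee gives the bound $\varepsilon/\alpha$. We obtain exponential decay in $n$.

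Sec. 2 introduces the closed loop, and Sec. 3 shows why a comparison with the prediction fails. The guarantees are proven in Sec. 4. Sec. 5 bounds the exponent in terms of the system matrices, and Sec. 6 evaluates it for a benchmark.

*Notation:* The prediction of $x(k+i)$ made at time $k$ is $x_i(k)$. We write $\mathbb V$ for the covariance, $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the information $\mathcal F_t$ at time $t$, $\ominus$ for the Pontryagin difference, and $\|x\|_M^2=x^\top Mx$. A *tube set* is a closed convex set $\mathcal R=-\mathcal R$, possibly empty.

## 2. PROBLEM SETUP

Consider the system

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\sim\mathcal N(0,\Sigma_w), \tag{2}$$

where $\Sigma_w\succeq0$, and $w(k)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. We single out one chance constraint

$$\mathbb P\big(H_xx(k)+H_uu(k)\in\mathcal Y\big)\ge1-\varepsilon,\qquad 0<\varepsilon<1. \tag{3}$$

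A gain $K$ is fixed such that $A_K=A+BK$ is Schur, and we set $H=H_x+H_uK$.

### 2.1 Probabilistic reachable sets

The error predicted from zero is

$$\bar e_j=\sum_{l=0}^{j-1}A_K^{j-1-l}w(l),\qquad \Sigma_j=\mathbb V[\bar e_j],$$

with $\bar e_j=0$ for $j\le0$ and $\Sigma_\infty=\lim_j\Sigma_j$. The constraint is tightened by a probabilistic reachable set (PRS), that is, a tube set $\mathcal R$ with

$$\mathbb P(H\bar e_j\notin\mathcal R)\le\varepsilon\qquad\text{for all }j\ge0. \tag{4}$$

Symmetry enters through the inequality of Anderson (1955). For a centered Gaussian vector $Y$ and any tube set $\mathcal R'$, it states that

$$\mathbb P(\xi a+Y\in\mathcal R')\ge\mathbb P(a+Y\in\mathcal R')\qquad\text{for all }a\text{ and }\xi\in[0,1]. \tag{5}$$

### 2.2 Initial state optimization

The scheme of Schlüter and Allgöwer (2022) optimizes a nominal trajectory $z_{i+1}(k)=Az_i(k)+Bv_i(k)$ together with a scalar $\xi(k)\in[0,1]$. Its constraints include

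$$H_xz_i(k)+H_uv_i(k)\in\mathcal Y\ominus\mathcal R, \tag{6a}$$

$$z_0(k)=(1-\xi(k))x(k)+\xi(k)z_1(k-1), \tag{6b}$$

with $z_1(-1)=x(0)$. We assume initial feasibility and the usual terminal constraint, so that the shifted solution with $\xi(k)=1$ is always feasible. The input is $u(k)=v_0(k)+Ke(k)$, where $e(k)=x(k)-z_0(k)$.

Let $d(k)=x(k)-z_1(k-1)$ be the error before the interpolation. Then

$$d(k+1)=A_Ke(k)+w(k),\qquad e(k)=\xi(k)d(k),\qquad e(0)=0. \tag{7}$$

The prediction $e_j(t)$ starts at $e(t)$ and follows (7) with $\xi=1$.

**Definition 1.** (Admissible interpolation). A sequence $\xi$ is admissible if each $\xi(k)$ lies in $[0,1]$ and is $\mathcal F_k$-measurable.

This covers every cost function and every measurable choice of a feasible solution. It includes the backup strategy, $\xi(k)\in\{0,1\}$, and indirect feedback, $\xi\equiv1$.

A *violation* at time $k$ is the event $H_xx(k)+H_uu(k)\notin\mathcal Y$. By (6a), it implies $He(k)\notin\mathcal R$. Since $\mathcal R$ is convex and contains the origin, it also implies $Hd(k)\notin\mathcal R$, which we call a *tube exit*. Thus, it suffices to bound tube exits.

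## 3. COMPARISON WITH THE PREDICTION

The single-time comparison extends easily to the event of no exit up to time $T$. Let

$$h_t(e)=\mathbb P\big(H(A_K^je+\bar e_j)\in\mathcal R,\ j=1,\dots,T-t\big).$$

Applying (5) to the product set gives $h_t(\xi e)\ge h_t(e)$. Backward induction then shows that the closed loop avoids all exits with probability at least $h_0(0)$.

Repeated exits are different, because the complement of that event is not convex. Here the comparison is false.

**Proposition 2.** There are a system, a PRS, an admissible $\xi$, a constant $\kappa>1$, and sets $S_n$ of $2n$ times with the following property. The predicted exits $H\bar e_k\notin\mathcal R$, $k\in S_n$, are independent with probability $\varepsilon$ each, whereas

$$\mathbb P\big(He(k)\notin\mathcal R\ \ \forall k\in S_n\big)=\kappa^n\varepsilon^{2n}\qquad\text{for all }n\ge1.$$

*Proof.* Let $A_K$ be the shift $(e^1,\dots,e^5)\mapsto(e^2,\dots,e^5,0)$, let $He=e^1$, and let $w(k)=(\omega_k,\omega_k,0,\zeta_k,-\zeta_k)^\top$ with independent standard normal $\omega_k,\zeta_k$. For $k\ge5$, the variables

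$$H\bar e_k=\omega_{k-1}+\omega_{k-2}+\zeta_{k-4}-\zeta_{k-5}$$

are uncorrelated, hence independent, with variance 4. Thus, $\mathcal R=[-r,r]$ is a PRS for $\varepsilon=\mathbb P(|H\bar e_5|>r)$.

If $\xi(k)=1$ for all $k\le8$ except $k=5$, then

$$(He(7),He(8))=b+\xi(5)a,$$

where $b=(\omega_6+\omega_5,\ \omega_7+\omega_6)$ is independent of $\mathcal F_5$, and $a=(\zeta_3-\zeta_2,\ \zeta_4-\zeta_3)$ is $\mathcal F_5$-measurable with full support. The function $F(c)=\mathbb P(|b_1+c_1|>r,\ |b_2+c_2|>r)$ is continuous, and $\mathbb EF(a)=\varepsilon^2$.

We show that $F$ is not minimal at zero for large $r$. The variables $U_\pm=(b_1\pm b_2)/2$ are independent with variances $3/2$ and $1/2$. With $\mathcal E=\{\,||U_+|-|U_-||>r\}$, shifting the density of $U_-$ gives

$$F(s,-s)=\exp(-s^2)\,\mathbb E\big[\cosh(2sU_-)\mathbf 1_{\mathcal E}\big].$$

The second derivative at $s=0$ is therefore $F(0)\,(4\,\mathbb E[U_-^2\mid\mathcal E]-2)$. On $\mathcal E\cap\{|U_-|>\frac12\}$ we have $|U_+|>r+\frac12$ or $|U_-|>r$. Moreover, $\mathcal E$ contains $\{|U_-|\le\frac14,\ |U_+|>r+\frac14\}$. Hence,

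$$\mathbb E[U_-^2\mid\mathcal E]\le\frac14+\frac{\frac12\mathbb P(|U_+|>r+\frac12)+\mathbb E[U_-^2\mathbf 1_{\{|U_-|>r\}}]}{\mathbb P(|U_-|\le\frac14)\,\mathbb P(|U_+|>r+\frac14)},$$

which tends to $1/4$ as $r\to\infty$. For large $r$ the second derivative is negative, so $F(a)<F(0)$ with positive probability.

Choose $\xi(5)=0$ on this event and $\xi(5)=1$ otherwise. Both exits then occur with probability $\mathbb E\max\{F(a),F(0)\}=\kappa\varepsilon^2$ for some $\kappa>1$. Repeat the rule with period 8, and let $S_n=\{8l+7,\,8l+8\mid0\le l<n\}$. Different pairs depend on disjoint disturbances, which proves the claim. $\square$

The proposition concerns tube exits, and does not assert that a particular cost selects this $\xi$. It shows that a guarantee for all admissible $\xi$ cannot come from applying (1) to the prediction and comparing. A reset removes old disturbances and thereby exposes the correlation caused by the new ones.

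## 4. THEORETICAL GUARANTEES

We prove decoupling in a way that reveals the disturbances in their temporal order, so that an interpolation step can be inserted after each of them. A single disturbance need not satisfy the covariance condition of (1). We therefore store the slack of that condition in a matrix and carry it from step to step.

### 4.1 A one-step inequality

For bounded Borel functions $\psi_1,\dots,\psi_m$, a matrix $M\succ0$, and a stacked vector $a=(a_1,\dots,a_m)$, define

$$[\psi]_M(a)=\inf_b\Big\{\sum_i\psi_i(a_i-b_i)+\tfrac12\|b\|_{M^{-1}}^2\Big\}. \tag{8}$$

This function is bounded and upper semicontinuous. Such infimal convolutions are familiar from concentration of measure (Maurey, 1991).

We also use the formula of Boué and Dupuis (1998) and Borell (2000), see Lehec (2013, Thm. 9). For a standard Brownian motion $W$ and bounded Borel $f$,

$$\log\mathbb E\exp f(W_1)=\sup_\nu\mathbb E\Big[f\Big(W_1+\int_0^1\nu\,ds\Big)-\frac12\int_0^1\|\nu\|^2ds\Big], \tag{9}$$

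where $\nu$ ranges over progressively measurable, square-integrable drifts. Lehec (2013, Sec. 3.4), crediting Maurey, proves the Brascamp–Lieb inequality by projecting such a drift. We replace the projections by a dynamic filter.

**Lemma 3.** Let $G$ have block rows $G_1,\dots,G_m$, let $q_i>0$, and let $\omega$ be standard Gaussian. Define

$$\psi_i^+(a_i)=\frac1{q_i}\log\mathbb E\exp\big(q_i\psi_i(a_i+G_i\omega)\big),\qquad\Delta=\operatorname{diag}(q_iG_iG_i^\top).$$

If $M\succ0$ and $M^+=M+\Delta-GG^\top\succ0$, then for all $a$,

$$\log\mathbb E\exp\big([\psi]_M(a+G\omega)\big)\le[\psi^+]_{M^+}(a).$$

*Proof.* Fix a drift $\nu$ and a vector $b(0)$. For $s\in[0,1]$, let $M(s)=(1-s)M^++sM\succ0$ and solve the linear equation

$$\dot b=G\nu-\Delta\mu,\qquad\mu=M(s)^{-1}b.$$

The drifts $\nu_i=q_iG_i^\top\mu_i$ are progressively measurable and square-integrable. Since $\dot b_i=G_i(\nu-\nu_i)$,

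$$a_i+G_i\Big(W_1+\int_0^1\nu\,ds\Big)-b_i(1)=a_i-b_i(0)+G_i\Big(W_1+\int_0^1\nu_i\,ds\Big)=:Y_i.$$

Using $\dot M=GG^\top-\Delta$, we obtain

$$\frac{d}{ds}\|b\|^2_{M(s)^{-1}}=2\mu^\top G\nu-\|G^\top\mu\|^2-\mu^\top\Delta\mu\le\|\nu\|^2-\sum_i\frac{\|\nu_i\|^2}{q_i}.$$

Integrating this and using $b(1)$ as a candidate in (8) yields

$$\begin{aligned}&[\psi]_M\Big(a+G\Big(W_1+\int_0^1\nu\,ds\Big)\Big)-\frac12\int_0^1\|\nu\|^2ds\\&\qquad\le\sum_i\Big(\psi_i(Y_i)-\frac1{2q_i}\int_0^1\|\nu_i\|^2ds\Big)+\frac12\|b(0)\|^2_{(M^+)^{-1}}.\end{aligned}$$

By (9), applied to $q_i\psi_i(a_i-b_i(0)+G_i\,\cdot\,)$, the $i$th summand has expectation at most $\psi_i^+(a_i-b_i(0))$. Take expectations, apply (9) to the supremum over $\nu$, and take the infimum over $b(0)$. $\square$

### 4.2 Decoupling in closed loop

Fix times $k_i\in\{1,\dots,T\}$, matrices $H_i$, and exponents $q_i>0$ for $i=1,\dots,m$. Times may repeat, so several constraints can be treated together. For $0\le t\le T$, let $I_t=\{i\mid k_i>t\}$ and

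$$C_t=\mathbb V\big[(H_i\bar e_{k_i-t})_{i=1}^m\big],\qquad D_t=\operatorname{diag}\big(q_iH_i\Sigma_{k_i-t}H_i^\top\big). \tag{10}$$

Thus, $C_t$ is the covariance predicted after a full reset at time $t$. Both matrices vanish in the block rows and columns outside $I_t$.

A *penalty* is a bounded function whose sublevel sets are tube sets. Equivalently, it is bounded, even, quasi-convex, and lower semicontinuous. For penalties $\phi_i$, put

$$\phi_{i,t}(c)=\frac1{q_i}\log\mathbb E\exp\big(q_i\phi_i(c+H_i\bar e_{k_i-t})\big),$$

so that $\phi_{i,t}=\phi_i$ for $i\notin I_t$. Integrating (5) over the sublevel sets shows

$$\phi_{i,t}(\xi c)\le\phi_{i,t}(c)\qquad\text{for all }c\text{ and }\xi\in[0,1]. \tag{11}$$

**Lemma 4.** Suppose $C_t\preceq D_t$ for $0\le t<T$. For all penalties $\phi_i$ and every admissible $\xi$, there is a bounded adapted process $V_0,\dots,V_T$ such that $\exp V_t$ is a supermartingale and

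$$\sum_{i\in I_t}\phi_{i,t}(0)\ \le\ V_t-\sum_{i\notin I_t}\phi_i\big(H_id(k_i)\big)\ \le\ \sum_{i\in I_t}\phi_{i,t}\big(H_iA_K^{k_i-t}e(t)\big). \tag{12}$$

*Proof.* Collect the predicted means and the realized values in a vector $a(t)$ with

$$a_i(t)=\begin{cases}H_iA_K^{k_i-t}e(t),&i\in I_t,\\ H_id(k_i),&i\notin I_t.\end{cases}$$

For $\eta>0$, set $M_t=D_t-C_t+\eta I\succ0$ and $\Psi_t^\eta=[\phi_{\cdot,t}]_{M_t}$.

First, consider the disturbance at a time $t<T$. Let $G_i=H_iA_K^{k_i-t-1}\Sigma_w^{1/2}$ for $i\in I_t$, and $G_i=0$ otherwise. Then $C_t=C_{t+1}+GG^\top$ and $D_t=D_{t+1}+\Delta$. In the notation of Lemma 3, we thus have $M_t=M_{t+1}^+$ and $\phi_{i,t}=\phi_{i,t+1}^+$. Define

$$\tilde a_i=\begin{cases}H_iA_K^{k_i-t-1}d(t+1),&i\in I_t,\\ a_i(t),&i\notin I_t.\end{cases}$$

Given $\mathcal F_t$, the vector $\tilde a$ is distributed as $a(t)+G\omega$. Hence, Lemma 3 gives

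$$\mathbb E_t\exp\Psi_{t+1}^\eta(\tilde a)\le\exp\Psi_t^\eta(a(t)).$$

Second, consider the interpolation. We have $a(t+1)=\Xi\tilde a$, where $\Xi$ multiplies the blocks in $I_{t+1}$ by $\xi(t+1)$ and leaves the others unchanged. The matrix $M_{t+1}$ is block diagonal with respect to $I_{t+1}$ and its complement. Therefore, $\|\Xi b\|_{M_{t+1}^{-1}}\le\|b\|_{M_{t+1}^{-1}}$ for all $b$. Using the candidate $\Xi b$ in (8) together with (11) gives

$$\Psi_{t+1}^\eta(\Xi\tilde a)\le\Psi_{t+1}^\eta(\tilde a).$$

This holds for every value of $\xi(t+1)$, however it depends on the past. Thus, $\exp\Psi_t^\eta(a(t))$ is a supermartingale.

As $\eta\downarrow0$, the uniformly bounded variables $\Psi_t^\eta(a(t))$ increase to limits $V_t$, and the supermartingale property is preserved. The candidate $b=0$ gives the upper bound in (12).

For the lower bound, the infimum (8) splits between $I_t$ and its complement. By (11), the first part is at least $\sum_{i\in I_t}\phi_{i,t}(0)$. The second part is a sum of terms $\inf_{b_i}\{\phi_i(a_i-b_i)+\|b_i\|^2/(2\eta)\}$. These converge to $\phi_i(a_i)$, because $\phi_i$ is bounded and lower semicontinuous. $\square$

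This lemma yields an exact characterization of the exponents that are valid in closed loop.

**Theorem 5.** For the error dynamics (7) with the Gaussian disturbances (2), the following are equivalent.

(a) $C_t\preceq D_t$ for all $0\le t<T$.

(b) For every admissible $\xi$, all $0\le t<T$, and all penalties $\phi_i$, almost surely

$$\mathbb E_t\exp\sum_{i\in I_t}\phi_i\big(H_id(k_i)\big)\le\prod_{i\in I_t}\Big(\mathbb E_t\exp\big(q_i\phi_i(H_ie_{k_i-t}(t))\big)\Big)^{1/q_i}.$$

(c) For every admissible $\xi$, all $0\le t<T$, and all tube sets $\mathcal R_i$, almost surely

$$\mathbb P_t\big(H_id(k_i)\notin\mathcal R_i\ \ \forall i\in I_t\big)\le\prod_{i\in I_t}\mathbb P_t\big(H_ie_{k_i-t}(t)\notin\mathcal R_i\big)^{1/q_i}.$$

*Proof.* Under (a), Lemma 4 gives $\mathbb E_t\exp V_T\le\exp V_t$. Inserting (12) and cancelling the terms with $i\notin I_t$ yields (b). Taking $\phi_i=-\lambda\mathbf 1_{\mathcal R_i}$ and $\lambda\to\infty$ yields (c).

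Now assume (c) and fix $t$. Choose $\xi(t)=0$ and $\xi(k)=1$ for $k>t$. Let $C$ and $D$ be the restrictions of $C_t$ and $D_t$ to $I_t$. The vector $X=(H_id(k_i))_{i\in I_t}$ coincides with the prediction and has conditional law $\mathcal N(0,C)$. For every vector $\beta$, every $r>0$, and every symmetric Borel set $\mathcal E$, a Gaussian change of measure gives

$$\begin{aligned}\mathbb P(X\in rC\beta+\mathcal E)&=\exp\big(-\tfrac{r^2}2\|\beta\|_C^2\big)\,\mathbb E\big[\cosh(r\beta^\top X)\mathbf 1_{\mathcal E}(X)\big]\\&\ge\exp\big(-\tfrac{r^2}2\|\beta\|_C^2\big)\,\mathbb P(X\in\mathcal E).\end{aligned} \tag{13}$$

Since $C\succeq0$, there are $\gamma_i$ with $C_{ii}\gamma_i=(C\beta)_i$. Put $s_i=\|\gamma_i\|_{C_{ii}}$. For large $r$, choose

$$\mathcal R_i=\{y\mid|\gamma_i^\top y|\le rs_i^2-s_i\}\ \text{ if }s_i>0,\qquad\mathcal R_i=\emptyset\ \text{ otherwise}.$$

Let $\mathcal E=\{y\mid|\gamma_i^\top y_i|<s_i\text{ whenever }s_i>0\}$, which has positive probability. All exits occur on $\{X\in rC\beta+\mathcal E\}$. For $s_i>0$, the $i$th exit has probability at most $\exp(-(rs_i-1)^2/2)$. Comparing (c) with (13) as $r\to\infty$ gives $\sum_is_i^2/q_i\le\|\beta\|_C^2$. By the Cauchy–Schwarz inequality,

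$$\|\beta\|_C^2=\sum_i\beta_i^\top C_{ii}\gamma_i\le\|\beta\|_D\Big(\sum_i\frac{s_i^2}{q_i}\Big)^{1/2}\le\|\beta\|_D\|\beta\|_C.$$

Hence, $C\preceq D$. $\square$

The open-loop inequality (1) needs only $C_0\preceq D_0$. By Prop. 2, where this holds with $q_i=1$, that condition alone is insufficient in closed loop. For a common exponent over a full horizon, however, the remaining conditions are automatic.

Let $q^*_T$ be the smallest $q\ge1$ such that

$$\mathbb V\big[(H\bar e_k)_{k=1}^T\big]\preceq q\operatorname{diag}\big(H\Sigma_kH^\top\big)_{k=1}^T. \tag{14}$$

For a scalar output with positive variances, this is the largest eigenvalue of the correlation matrix. The supremum $q^*=\sup_Tq^*_T$ is finite by Lemma 9 below.

**Corollary 6.** For every admissible $\xi$ and all tube sets $\mathcal R_1,\dots,\mathcal R_T$,

$$\mathbb P\big(Hd(k)\notin\mathcal R_k,\ k=1,\dots,T\big)\le\prod_{k=1}^T\mathbb P\big(H\bar e_k\notin\mathcal R_k\big)^{1/q} \tag{15}$$

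holds if $q\ge q^*_T$. If $1\le q<q^*_T$, then (15) fails for some tube sets already with $\xi\equiv1$.

*Proof.* Take $k_i=i$, $H_i=H$, and $q_i=q$. Up to zero blocks, $D_t-C_t$ is the leading principal submatrix of $D_0-C_0$ with $T-t$ block rows. Thus, (a) is equivalent to (14). The converse follows from the last part of the proof of Thm. 5 with $t=0$. $\square$

### 4.3 Number of violations

We return to the fixed PRS (4). For a finite set $S$ of positive times, let $L(S)$ be the number of violations in $S$, and let $L_n=L(\{1,\dots,n\})$. Define

$$\Lambda(\lambda)=\log(1-\varepsilon+\varepsilon\exp\lambda),\qquad \mathrm{KL}(\alpha\|\varepsilon)=\alpha\log\frac\alpha\varepsilon+(1-\alpha)\log\frac{1-\alpha}{1-\varepsilon}.$$

The slope of $\Lambda$ increases from $\varepsilon$ to 1 on $[0,\infty)$. Hence, for $\alpha\in(\varepsilon,1)$, the equation $\Lambda(\lambda)=\alpha\lambda$ has a unique positive root $\lambda_\alpha$.

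**Theorem 7.** Consider (2) under the scheme of Sec. 2.2, with the PRS (4) and any admissible $\xi$. Let $q\ge q^*$. For every $S$ and $\alpha\in[\varepsilon,1]$,

$$\mathbb P\big(L(S)\ge\alpha|S|\big)\le\exp\Big(-\frac{|S|}q\,\mathrm{KL}(\alpha\|\varepsilon)\Big). \tag{16}$$

For $\alpha\in(\varepsilon,1)$ and $n_0>0$,

$$\mathbb P\big(\exists\, n\ge1:\ L_n\ge\alpha n+n_0\big)\le\exp(-\lambda_\alpha n_0/q). \tag{17}$$

In particular, $\limsup_nL_n/n\le\varepsilon$ almost surely.

*Proof.* Use the setting of Cor. 6 with $T\ge\max S$. For $\lambda\ge0$, let $\phi_k=(\lambda/q)(1-\mathbf 1_{\mathcal R})$ for $k\in S$, and $\phi_k=0$ otherwise. Every violation is a tube exit, so Thm. 5(b) and (4) give

$$\mathbb E\exp(\lambda L(S)/q)\le\exp(|S|\Lambda(\lambda)/q).$$

Markov's inequality and optimization over $\lambda$ yield (16).

For (17), take $S=\{1,\dots,T\}$ and $\lambda=\lambda_\alpha$. For $k>t$, the value $\phi_{k,t}(0)=c_{k-t}$ depends only on $k-t$, and $c_j\le\Lambda(\lambda_\alpha)/q=\alpha\lambda_\alpha/q$. By (12),

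$$V_n-V_0\ge\frac{\lambda_\alpha}qL_n+\sum_{j=1}^{T-n}c_j-\sum_{j=1}^Tc_j\ge\frac{\lambda_\alpha}q(L_n-\alpha n).$$

The maximal inequality for the nonnegative supermartingale $\exp(V_n-V_0)$ proves (17) restricted to $n\le T$. Now let $T\to\infty$. The last claim follows with $n_0\to\infty$ and then $\alpha\downarrow\varepsilon$. $\square$

The right-hand side of (16) is the Chernoff bound for $|S|/q$ independent trials. For $\alpha=1$, it states that violations at $n$ prescribed times have probability at most $\varepsilon^{n/q}$. Since (7) restarts whenever $\xi(k_0)=0$, both bounds also hold on that event conditioned on $\mathcal F_{k_0}$, counting from $k_0+1$.

The optimality in Cor. 6 uses time-varying tubes. For scalar systems, it also holds for a fixed tube and actual violations.

**Proposition 8.** Consider a scalar system with $A_K=\rho\in(0,1)$, $\Sigma_\infty=\sigma^2>0$, and $x(0)=0$. Impose the constraint $|x|\le r\sigma$ with $\mathcal R=[-r\sigma,r\sigma]$ and $\varepsilon=\mathbb P(|\mathcal N(0,1)|>r)$. Then (16) holds for all $r>0$, $S$, and $\alpha$ if and only if $q\ge(1+\rho)/(1-\rho)$.

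*Proof.* Sufficiency follows from Thm. 7 and Lemma 9. For necessity, the tightened constraint forces all nominal states to zero, so $x(k)=\bar e_k$. Shifting $w(0),\dots,w(n-1)$ by $(r+1)\sigma(1,1-\rho,\dots,1-\rho)$ shifts each of $x(1),\dots,x(n)$ by $(r+1)\sigma$. As $\Sigma_w=(1-\rho^2)\sigma^2$, inequality (13) gives

$$\mathbb P(L_n=n)\ge\mathbb P\Big(\max_{k\le n}|\bar e_k|<\sigma\Big)\exp\Big(-\frac{(r+1)^2}2\cdot\frac{1+(n-1)(1-\rho)^2}{1-\rho^2}\Big).$$

Since $\log\varepsilon\sim-r^2/2$ as $r\to\infty$, the bound $\varepsilon^{n/q}$ requires

$$\frac nq\le\frac{1+(n-1)(1-\rho)^2}{1-\rho^2}.$$

Letting $n\to\infty$ proves the claim. $\square$

The Gaussian assumption cannot be weakened to the unimodality that suffices at a single time. Take the same scalar system with $\xi\equiv1$ and Student disturbances with three degrees of freedom. For fixed $T$, each exit has probability $O(r^{-3})$. One large $w(0)$ causes all $T$ exits with probability of the same order. Thus, (15) would require $q\ge T$.

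## 5. IMPLEMENTATION

The guarantees leave the online problem unchanged and need only the exponent. For a finite mission, (14) is a generalized eigenvalue problem. For an infinite horizon, let $\rho_j\in[0,1]$ be the smallest number with

$$HA_K^j\Sigma_\infty(A_K^j)^\top H^\top\preceq\rho_j^2\,H\Sigma_\infty H^\top. \tag{18}$$

**Lemma 9.** The exponent satisfies

$$q^*\le1+2\sum_{j\ge1}\rho_j<\infty.$$

If $\Sigma_w\succ0$, then $\rho=\|\Sigma_\infty^{-1/2}A_K\Sigma_\infty^{1/2}\|<1$ and $q^*\le(1+\rho)/(1-\rho)$. If $H\Sigma_\infty H^\top\succ0$, then

$$q^*\ge\big\|(H\Sigma_\infty H^\top)^{-1/2}H(zI-A_K)^{-1}\Sigma_w^{1/2}\big\|_{\mathcal H_\infty}^2. \tag{19}$$

*Proof.* The left-hand side of (18) equals $H(\Sigma_\infty-\Sigma_j)H^\top$. It vanishes on the kernel of $H\Sigma_\infty H^\top$ and decays geometrically, so $\rho_j$ is summable. Since $\Sigma_{k+j}\preceq\Sigma_\infty$, (18) implies $H\Sigma_jH^\top\succeq(1-\rho_j^2)H\Sigma_{k+j}H^\top$. Therefore,

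$$\mathbb V[HA_K^j\bar e_k]=H(\Sigma_{k+j}-\Sigma_j)H^\top\preceq\rho_j^2H\Sigma_{k+j}H^\top.$$

Let $Y_k=\beta_k^\top H\bar e_k$ have standard deviation $s_k$. As $\bar e_{k+j}-A_K^j\bar e_k$ is independent of $\bar e_k$, we get $|\mathbb E[Y_kY_{k+j}]|\le\rho_js_ks_{k+j}$. Summation yields

$$\mathbb V\Big[\sum_kY_k\Big]\le\Big(1+2\sum_{j\ge1}\rho_j\Big)\sum_ks_k^2,$$

which is (14).

If $\Sigma_w\succ0$, the Lyapunov equation gives $\rho<1$. Iterating $A_K\Sigma_\infty A_K^\top\preceq\rho^2\Sigma_\infty$ gives $\rho_j\le\rho^j$, and hence the second bound.

Finally, restrict (14) to the times $k+1,\dots,k+n$ and let $k\to\infty$. Then every finite section of the normalized stationary covariance has norm at most $q^*$. The norms of these block Toeplitz matrices converge to the peak of the spectral density, which is the right-hand side of (19). $\square$

The right-hand side of (19) is the decoupling exponent of the stationary error without resets. It is not a valid substitute for $q^*$ in general, since it equals 1 in Prop. 2.

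## 6. NUMERICAL EXAMPLE

We evaluate the bounds for the DC-DC converter in Schlüter and Allgöwer (2022, Sec. 6). The data reported there correspond to

$$A_K\approx\begin{bmatrix}-0.1559&1.8933\\-0.1707&1.0412\end{bmatrix},\qquad\Sigma_w=0.1\,I.$$

All numbers below are calculated from these rounded data, and no simulation is involved.

The constraint $x^1\le2$ may be violated with probability $0.4$ and is tightened to $z^1\le0.6455$. This agrees with (6a) for $H=[1\ \ 0]$ and $\mathcal R=[-1.3545,\,1.3545]$. As $H\Sigma_\infty H^\top\approx1.001$, condition (4) holds with $\varepsilon=0.176$.

*Exponent:* From (18), we obtain $\rho_1,\rho_2,\ldots\approx0.949,\ 0.735,\ 0.500,\ 0.325,\ 0.207,\dots$, with sum $3.07$. Evaluating the transfer function in (19) at $z=1$ gives a lower bound of about $4.72$. Thus, $4.7\le q^*\le7.2$, and we use $q=7.2$.

*Violation frequency:* Consider the event that at least 40 % of $n$ given steps violate the constraint. The single-time guarantee and Markov's inequality bound its probability by $0.44$ for every $n$. Since $\mathrm{KL}(0.4\|0.176)\approx0.138$, inequality (16) gives $\exp(-0.019n)$. This is below $10^{-4}$ for $n=500$.

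*Violation budget:* For $\alpha=0.4$ we have $\lambda_\alpha>2.19$. By (17), with probability at least $0.999$,

$$L_n<0.4\,n+23\qquad\text{for all }n\ge1.$$

These bounds are independent of the cost function, so they apply to all three SMPC variants compared in that study. For the same reason, they can be conservative for any one of them.

## 7. CONCLUSION

Interpolating the initial state can correlate tube exits that are independent in prediction. For linear systems with i.i.d. Gaussian disturbances and convex symmetric tubes, we have shown that it nevertheless leaves the optimal common decoupling exponent over a horizon unchanged. The existing schemes therefore satisfy exponential bounds on the number of violations along a single trajectory, for every cost function.

The exponent is optimal for every system over time-varying tubes, and for scalar systems with $0<A_K<1$ over fixed tubes. We do not claim that the rate in (16) is optimal for a given fixed tube and risk level. Determining that rate, and treating symmetric log-concave disturbances, remain open.
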